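\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ex}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Id}{\mathrm{Id}}

\title{A necessary and sufficient condition for polynomial convergence rates at almost every site in nonparametric functional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study nonparametric regression with Hilbert space covariates whose distribution is arbitrary. We show that supersmooth regression functions can be estimated at a polynomial rate at almost every site, with respect to the design, if and only if the principal component expansion of almost every covariate converges at a polynomial rate. If the condition holds, one local polynomial estimator attains such a rate for each analytic regression function. It requires no basis and no knowledge of the design or of the smoothness. Its squared error is almost surely at most $n^{-2r/(2r+1)+o(1)}$ at almost every site that has approximation order $r$ in some fixed basis. This exponent is optimal under Gaussian noise and centered Gaussian designs with eigenvalues of order $j^{-2r-1}$. Conversely, for every design and every estimator there is a supersmooth function for which no polynomial rate holds at almost any site violating the condition, even if the data are free of noise.
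\end{abstract}

\section{Introduction}

Suppose that i.i.d.\ pairs $(X_j,Y_j)$, $j=1,\ldots,n$, are generated by
\begin{equation} \label{eq:model} Y_j \, = \, g(X_j) + \varepsilon_j\,. \end{equation}
Here $X_j$ is a random element of a real separable Hilbert space $H$, such as $L_2([0,1])$, and the errors satisfy $E(\varepsilon_j \mid X_j)=0$ and $E(\varepsilon_j^2\mid X_j)\leq\sigma^2$ for some constant $\sigma$. We want to estimate the value of the Borel function $g:H\to\mathbb{R}$ at a site $x$. The distribution $\mu$ of $X_1$ is called the design. Nothing is assumed about $\mu$ outside the examples.

Polynomial convergence rates are familiar when $g$ is linear, see e.g.\ \cite{HH07}. In the fully nonparametric model (see \cite{FV06}) with finite smoothness, the rates are governed by small ball probabilities or metric entropy and are typically logarithmic; lower bounds are given in \cite{M12}, \cite{M16} and \cite{AMP25}. Following work on infinite-dimensional Gaussian mixtures in \cite{DM21}, Jirak, Kneip, Meister and Pahl \cite{JKMP25} found that polynomial rates are possible if $g$ is supersmooth, meaning that its Fr\'echet derivatives of all orders have a common bound near $x$. They use a local polynomial estimator of growing degree. Their result needs a given basis in which the scores of $X_1$ have second moments of order $\exp(-Cj^\gamma)$ with $\gamma$ large, a condition on certain conditional densities of the design, and suitably chosen tuning parameters.

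Related results have appeared in approximation theory and operator learning. Li and Zhang \cite{LZ26}, improving on \cite{CD16}, show that holomorphic maps nearly preserve the polynomial decay of Kolmogorov widths. Polynomial rates for global losses over classes of holomorphic operators are derived in \cite{RWZ24} and, together with minimax lower bounds, in \cite{HWZ26}; see \cite{AHRS26} for kernel methods. The rates in \cite{RWZ24} and \cite{HWZ26} start from a prescribed decay of the input coordinates. To our knowledge it has not been determined \emph{which} designs permit polynomial rates.

We answer this question for estimation at $\mu$-almost every site. Let $r(x)$ be the order at which the principal component expansion of $x$ converges; the definition in Section \ref{GALB} requires no moments. Theorem \ref{T:3} states that
\begin{center}
\emph{polynomial rates are attainable almost everywhere on a set $B$ \\ if and only if $r(x)>0$ almost everywhere on $B$.}
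\end{center}
Thus neither exponential decay nor any density or independence condition is needed. Every process with H\"older continuous paths qualifies, for instance Brownian motion. Moreover, a single estimator succeeds whenever any estimator does. It arises from the procedure of \cite{JKMP25} by letting the dimension and the degree be infinite, which removes the basis, and by discarding curves that are too rough.

The main difficulty is necessity. Bump functions are not supersmooth, and the design may be concentrated near an algebraic set on which most polynomials nearly vanish. We treat all designs through a dichotomy for the entropy of their moment matrices (Lemma \ref{L:key}).

Two restrictions should be stated at the outset. First, our rates hold for each fixed $g$ outside a null set of sites, whereas \cite{JKMP25} treat a prescribed site uniformly in $g$; we make no claim about that problem. Second, for a general design we bound the best exponent from both sides but do not identify it.

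The estimator is defined in Section \ref{Meth}. Sections \ref{GAUB} and \ref{GALB} contain the upper and the lower bound. They are combined and illustrated in Section \ref{PCR}. Section \ref{Proofs} contains the proofs.

\section{Methodology} \label{Meth}

For $n\geq 64$ let $m$ be the power of two with $2m\leq n<4m$. The covariates $X_1,\ldots,X_m$ are used to construct neighbourhoods, and the pairs with $m<j\leq 2m$ are used to fit $g$ on them. We fix the universal sequences
$$ L := \lceil \log\log m\rceil\,, \qquad \delta := 1/L\,, \qquad \nu := (\log m)^2/m\,, \qquad M := \big\lceil \exp\sqrt{\log m}\,\big\rceil\,, $$
and the grid $\Theta := \{k2^{-L} : k=1,\ldots,2^L-1\}$. They are chosen to keep the proofs simple, with no claim about finite sample performance.

For $I\subseteq\{1,\ldots,m\}$ and $\theta\in\Theta$ we measure the roughness of $y\in H$ by
$$ \|y\|_{I,\theta}^2 \, := \, \big\langle y,(\hat\Gamma_I+\nu)^{\theta-1}y\big\rangle\,, \qquad \hat\Gamma_I \, := \, \frac1m\sum_{j\in I} X_j\otimes X_j\,. $$
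Call $I$ \emph{$\theta$-stable} if $\|X_j\|_{I,\theta}^2\leq L$ for all $j\in I$. By L\"owner's theorem the map $t\mapsto t^{\theta-1}$ is operator decreasing, so $\|y\|_{I,\theta}$ decreases as $I$ grows. Unions of $\theta$-stable sets are therefore $\theta$-stable, and there is a largest such set $I_\theta$. It is found by starting from $\{1,\ldots,m\}$ and deleting violating indices until none is left. This is a variant of the outlier removal scheme of \cite{DV04}. For $i\leq M$ we define
$$ \cN_{\theta,i} \, := \, \big\{y\in H \, : \, \|y-X_i\|\leq\delta\,, \ \|y-X_i\|_{I_\theta,\theta}^2\leq 4L\big\}\,. $$

Fix one of these sets and put $u(y):=(y-X_i)/(2\delta)$, so that $\|u(y)\|\leq 1/2$ on $\cN_{\theta,i}$. For an orthonormal basis $\{e_l\}_l$ of $H$ and a finitely supported multi-index $\bk=(k_l)_l$ write
$$ \xi_\bk(u) \, := \, \binom{|\bk|}{\bk}^{1/2}\prod_l\langle u,e_l\rangle^{k_l}\,, \qquad \binom{|\bk|}{\bk} := \frac{|\bk|!}{\prod_l k_l!}\,, \qquad |\bk|:=\sum_l k_l\,. $$
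We fit the power series $\sum_\bk\alpha_\bk\xi_\bk(u(\cdot))$ by minimizing
\begin{equation} \label{eq:contrast}
\sum_{j=m+1}^{2m} 1_{\cN_{\theta,i}}(X_j)\cdot\Big|Y_j-\sum_\bk\alpha_\bk\,\xi_\bk(u(X_j))\Big|^2 \, + \, \sum_\bk\alpha_\bk^2\,.
\end{equation}
In terms of ordinary monomials, the penalty is the Tikhonov term with inverse multinomial weights from \cite{JKMP25}. The multinomial theorem gives
\begin{equation} \label{eq:DA} \sum_\bk\xi_\bk(u)\,\xi_\bk(v) \, = \, 1/(1-\langle u,v\rangle)\,, \qquad \|u\|,\|v\|<1\,, \end{equation}
which is the Drury--Arveson kernel (see \cite{A98}). Hence the fit does not depend on the basis and needs no truncation. It equals
$$ \hat g_{\theta,i}(y) \, = \, \mathbf{h}(y)^\dagger(\mathbf{K}+\Id)^{-1}\mathbf{Y}\,, \qquad y\in\cN_{\theta,i}\,. $$
Here $\mathbf{Y}$, $\mathbf{h}(y)$ and $\mathbf{K}$ have the entries $Y_j$, $1/(1-\langle u(y),u(X_j)\rangle)$ and $1/(1-\langle u(X_j),u(X_{j'})\rangle)$, where $j,j'$ run through the indices contributing to (\ref{eq:contrast}). An empty fit is zero. Our estimator is
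\begin{equation} \label{eq:hatg} \hat g_n(x) \, := \, \hat g_{\theta,i}(x)\,, \end{equation}
where $(\theta,i)$ is the lexicographically smallest pair with $x\in\cN_{\theta,i}$. If there is no such pair, or if $n<64$, we put $\hat g_n(x):=0$.

\section{General Asymptotic Upper Bound} \label{GAUB}

For an integer $b\geq1$ let $\cA_b$ be the set of all $x$ such that $g$ is infinitely Fr\'echet differentiable on the open ball with center $x$ and radius $1/b$, and
\begin{equation} \label{eq:analytic} \|g^{(k)}(y;\cdot)\| \, \leq \, b^{k+1}\,k! \end{equation}
for all $k\geq0$ and all $y$ in that ball. The norm of a multilinear form is the supremum of its modulus over unit vectors. The set $\cA_b$ is closed. We say that $g$ is \emph{analytic at $x$} if $x\in\bigcup_b\cA_b$. This is weaker than supersmoothness near $x$.

Let $\varphi=\{\varphi_j\}_j$ be a finite or infinite orthonormal system. For $x$ in its closed linear hull we define the \emph{approximation order}
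$$ r_\varphi(x) \, := \, \sup\Big\{r\geq0 \, : \, \sum_j j^{2r}\langle x,\varphi_j\rangle^2<\infty\Big\} \, \in \, [0,\infty]\,, $$
and we put $r_\varphi(x):=0$ for all other $x$. Equivalently, $r_\varphi(x)$ is the supremum of those $r$ for which the distance of $x$ to the span of the first $J$ elements of $\varphi$ is $\cO(J^{-r})$.

For a bounded Borel set $A$ let $\Gamma_A:=\int_A x\otimes x\,d\mu(x)$. The first lemma provides population counterparts of the stable sets.

\begin{lem} \label{L:stable}
Let $\theta\in(0,1)$ and $c>0$.
\begin{itemize}
\item[(a)] Let $A$ consist of all $x$ in the closed linear hull of $\varphi$ with $\sum_j j^{2r}\langle x,\varphi_j\rangle^2\leq c$. If $\theta>1/(2r+1)$, then $\tr\Gamma_A^\theta<\infty$.
\item[(b)] Every bounded Borel set $A$ with $\tr\Gamma_A^\theta<\infty$ has a Borel subset $A'$ such that $\mu(A\setminus A')\leq(\tr\Gamma_A^\theta)/(\theta c)$ and $\langle y,(\Gamma_{A'}+t)^{\theta-1}y\rangle\leq c$ for all $y\in A'$ and $t>0$.
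\end{itemize}
\end{lem}

As a consequence, regular sites are eventually covered by one of the neighbourhoods, however rough the rest of the design may be.

\begin{lem} \label{L:cover}
Let $\theta_0\in(0,1)$ be a dyadic rational. For $\mu$-almost every $x$ with $\theta_0>1/(2r_\varphi(x)+1)$, almost surely $x\in\bigcup_{i\leq M}\cN_{\theta_0,i}$ for all large $n$.
\end{lem}

Next we bound the risk of a single fit. We use a leave-one-out argument in the spirit of \cite{FW02} and \cite{Z03}.

\begin{lem} \label{L:ridge}
Fix $X_1,\ldots,X_m$, $\theta$ and $i$. Suppose that, for some basis $\{e_l\}_l$, some finite set $\cK$ of multi-indices and some vector $\alpha=(\alpha_\bk)_{\bk\in\cK}$,
\begin{equation} \label{eq:Delta}
\Big|g(y)-\sum_{\bk\in\cK}\alpha_\bk\xi_\bk(u(y))\Big|^2\leq\Delta_1 \quad\mbox{and}\quad \sum_{\bk\notin\cK}\xi_\bk(u(y))^2\leq\Delta_2 \quad\mbox{for all } y\in\cN_{\theta,i}\,.
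\end{equation}
Then, with the Euclidean norm $|\cdot|$,
$$ E\Big(\int_{\cN_{\theta,i}}|\hat g_{\theta,i}-g|^2d\mu \,\Big|\, X_1,\ldots,X_m\Big) \, \leq \, 6\,\Big\{\Delta_1+\frac{|\alpha|^2}m+\sigma^2\Big(\Delta_2+\frac{\#\cK}m\Big)\Big\}\,. $$
\end{lem}

The following lemma verifies (\ref{eq:Delta}) for a hyperbolic cross $\cK$. Its trade-off between dimension and accuracy corresponds to the width estimate of \cite{LZ26}. We give a direct proof because we also need the bound on $|\alpha|$.

\begin{lem} \label{L:approx}
Fix $\theta_0\in(0,1)$ and $b$. For all $m\geq m_0(\theta_0,b)$, all $\theta\in\Theta$ with $\theta\leq\theta_0$ and all $i\leq M$ with $X_i\in\cA_b$, the condition (\ref{eq:Delta}) can be satisfied with
$$ \#\cK\leq m^{\theta_0+o(1)}\,, \qquad |\alpha|^2\leq b^2\,\#\cK\,, \qquad \Delta_1/b^2=\Delta_2= m^{\theta_0-1+o(1)}\,. $$
The $o(1)$-terms are deterministic and depend only on $\theta_0$ and $m$.
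\end{lem}

For such $\theta$ and $i$, Lemmas \ref{L:ridge} and \ref{L:approx} give
\begin{equation} \label{eq:local}
E\Big(\int_{\cN_{\theta,i}}|\hat g_{\theta,i}-g|^2d\mu \,\Big|\, X_1,\ldots,X_m\Big) \, \leq \, (b^2+\sigma^2)\cdot m^{\theta_0-1+o(1)}\,,
\end{equation}
uniformly in $g$ and $\mu$. Together with Lemma \ref{L:cover} this leads to the upper bound.

\begin{theo} \label{T:1}
Let $\mu$ be any design, $\varphi$ any deterministic orthonormal system and $g$ any regression function in (\ref{eq:model}). For $\mu$-almost every $x$ such that $g$ is analytic at $x$ and $r_\varphi(x)>0$, the estimator (\ref{eq:hatg}) almost surely satisfies
$$ |\hat g_n(x)-g(x)|^2 \, = \, \cO(n^{-\kappa}) \qquad\mbox{for all }\ \kappa<\frac{2r_\varphi(x)}{2r_\varphi(x)+1}\,, $$
where the fraction is read as $1$ if $r_\varphi(x)=\infty$.
\end{theo}

The system $\varphi$ does not enter the estimator, and the order $r_\varphi(x)$ may vary from site to site.

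\section{General Asymptotic Lower Bound} \label{GALB}

For a function $g$ that is represented on all of $H$ by its Taylor series at $0$ we write
$$ \|g\|_* \, := \, \sum_{k\geq0}\|g^{(k)}(0;\cdot)\|\,, $$
and we denote by $\cG$ the class of such functions with $\|g\|_*\leq1$. Termwise differentiation shows that $\|g^{(k)}(y;\cdot)\|\leq e^{\|y\|}\|g\|_*$ for all $k$ and $y$. So the members of $\cG$ are supersmooth in the sense of \cite{JKMP25} on every ball.

Choose a Borel weight $w:H\to(0,\infty)$ with $E\,w(X_1)\|X_1\|^2<\infty$. One can take $w\equiv1$ if second moments exist, and $w(x)=1/(1+\|x\|^2)$ in general. Let $\lambda_1\geq\lambda_2\geq\cdots$ be the positive eigenvalues of the uncentered covariance operator
$$ \Gamma \, := \, E\big(w(X_1)\,X_1\otimes X_1\big)\,. $$
We write $r(x)$ for the approximation order of $x$ with respect to a corresponding orthonormal sequence of eigenvectors. These principal components detect every regular part of the design.

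\begin{lem} \label{L:PCA}
If $A$ is a bounded Borel set and $\tr\Gamma_A^\theta<\infty$ for some $\theta\in(0,1)$, then $r(x)\geq(1-\theta)/2$ for $\mu$-almost every $x\in A$.
\end{lem}

Hard regression functions will be drawn at random. A \emph{Gaussian polynomial} is a random function $G=\langle\eta,F(\cdot)\rangle$, where $\eta$ is a standard normal vector of finite length and $F$ is a vector of continuous polynomials. We put
\begin{equation} \label{eq:v}
v_G(x;z_1,\ldots,z_N) \, := \, \operatorname{var}\big(G(x)\mid G(z_1),\ldots,G(z_N)\big) \, = \, |F(x)-\Pi F(x)|^2\,,
\end{equation}
where $\Pi$ is the orthogonal projection onto the span of $F(z_1),\ldots,F(z_N)$. The next lemma is the key to the lower bound. It assumes nothing about the distribution on the sphere except a bound on its second moments.

\begin{lem} \label{L:key}
Let $q\geq3$ be an integer and $d\geq d_0(q)$. Let $U$ be a random unit vector in $\mathbb{R}^d$ with $E\,UU^\dagger\preceq(2/d)\,\Id$. Then there are an integer $N\geq\sqrt d$ and a Gaussian polynomial $G$ on $\mathbb{R}^d$, homogeneous of some degree $k\in[1,3q^2]$, such that $E\|G\|_*\leq1$ and
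$$ E\,v_G(U;z_1,\ldots,z_N) \, \geq \, N^{-3/q} \qquad\mbox{for all } z_1,\ldots,z_N\in\mathbb{R}^d\,. $$
\end{lem}

The proof considers the entropy of the spectrum of $E(UU^\dagger)^{\otimes j}$ as $j$ grows. If this entropy becomes large, a polynomial with independent coefficients is hard to predict. Otherwise one of its increments is small, a pigeonhole step familiar from \cite{RT12}. In that case the algebraic relations satisfied by $U$ can be exploited. A transform of Berezin type (see \cite{B72}) turns a random linear function, whose norm is about $\sqrt d$, into a polynomial of norm $\cO(\sqrt{\log d})$ which is still correlated with it on the design.

By Lemma \ref{L:PCA}, such high-dimensional spheres can be found inside every set on which $r(x)$ is small.

\begin{lem} \label{L:hard}
Let $q\geq3$ be an integer and let $B$ be a bounded Borel set with $\mu(B)>0$ and $r(x)<1/(15q^3)$ on $B$. Then, for arbitrarily large $N$, there is a Gaussian polynomial $G$ on $H$ with $E\|G\|_*\leq1$ and
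$$ \int_B v_G(x;z_1,\ldots,z_N)\,d\mu(x) \, \geq \, N^{-4/q} \qquad\mbox{for all } z_1,\ldots,z_N\in H\,. $$
\end{lem}

The polynomial in Lemma \ref{L:hard} changes with $N$ and may be hard only on a tiny part of $B$. An exhaustion argument produces one function that is hard at almost every irregular site. This is an individual lower bound in the sense of \cite{AGK00}.

\begin{theo} \label{T:2}
Fix any design $\mu$ and any error distribution in (\ref{eq:model}), where $\varepsilon_j\equiv0$ is allowed. Let $(\tilde g_n)_n$ be any sequence of estimators, jointly measurable in the data and the site, which may depend on both distributions. Then there is a function $g\in\cG$ such that, for $\mu$-almost every $x$,
\begin{equation} \label{eq:fail}
\limsup_{n\to\infty}\,P_g\big[\,|\tilde g_n(x)-g(x)|^2>n^{-\kappa}\big] \, = \, 1
\end{equation}
for all $\kappa$ with $65\,r(x)^{1/3}<\kappa\leq1$.
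\end{theo}

\section{Polynomial Convergence Rates} \label{PCR}

We can now state the characterization.

\begin{theo} \label{T:3}
Fix any design $\mu$, any error distribution in (\ref{eq:model}) and any Borel set $B\subseteq H$. The following statements are equivalent.
\begin{itemize}
\item[(a)] There are estimators $\tilde g_n$ such that, for each $g\in\cG$ and $\mu$-almost every $x\in B$, we have $|\tilde g_n(x)-g(x)|^2=\cO_P(n^{-\kappa})$ for some $\kappa=\kappa(g,x)>0$.
\item[(b)] $r(x)>0$ for $\mu$-almost every $x\in B$.
\item[(c)] There is an orthonormal system $\varphi$ with $r_\varphi(x)>0$ for $\mu$-almost every $x\in B$.
\item[(d)] There is a function $\kappa:B\to(0,1)$ such that, for each $g$ which is analytic at $\mu$-almost every point of $B$ and for $\mu$-almost every $x\in B$, the estimator (\ref{eq:hatg}) satisfies $|\hat g_n(x)-g(x)|^2=\cO(n^{-\kappa(x)})$ almost surely.
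\end{itemize}
\end{theo}

Indeed, (a) implies (b) by Theorem \ref{T:2}, and (c) implies (d) by Theorem \ref{T:1}. The implications from (b) to (c) and from (d) to (a) are immediate.

By (c), the attainability of polynomial rates depends on the design only through its null sets. It does not depend on the presence of noise or on whether the design is known. It is also the same for the class $\cG$ and for the much larger class of analytic functions.

\begin{ex} \label{ex1} {\bf(Regular paths)}
Let $\varphi$ be the cosine basis of $L_2([0,1])$. A curve $x$ that is H\"older continuous with exponent $s\leq1$ has $r_\varphi(x)\geq s$, and a curve of bounded variation has $r_\varphi(x)\geq1/2$. Hence every $\kappa<1/2$ is attained almost everywhere for Brownian covariates and for counting processes.

Next suppose, as in \cite{JKMP25}, that
$$ \sum_j\exp(Cj^\gamma)\,E\big(\langle X_1-x_0,\varphi_j\rangle^2\mid X_1\in\cN\big)<\infty $$
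for some orthonormal basis $\varphi$, some ball $\cN$ around $x_0$ and some $C,\gamma>0$. With respect to the system obtained by orthonormalizing $x_0,\varphi_1,\varphi_2,\ldots$, almost every $x\in\cN$ has infinite approximation order. So every $\kappa<1$ is attained almost everywhere on $\cN$, for every $\gamma>0$ and without a density condition.
\end{ex}

\begin{ex} \label{ex2} {\bf(Gaussian covariates)}
Let $X_1=\sum_j\lambda_j^{1/2}\eta_j\varphi_j$ with i.i.d.\ standard normal $\eta_j$, and take $w\equiv1$. Then, for almost every $x$, the order $r(x)$ equals the supremum of those $r\geq 0$ with $\sum_jj^{2r}\lambda_j<\infty$. Polynomial rates are therefore attainable if and only if $\lambda_j=\cO(j^{-1-c})$ for some $c>0$. They are not attainable for $\lambda_j=1/(j\log^2(j+1))$.
\end{ex}

In this example the exponent of Theorem \ref{T:1} cannot be improved.

\begin{prop} \label{P:1}
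In Example \ref{ex2} let $\lambda_j\asymp j^{-2r-1}$ for some $r>0$, and let the errors be $N(0,\sigma^2)$-distributed with $\sigma>0$ and independent of the covariates. For every sequence of estimators there is a function $g\in\cG$ such that (\ref{eq:fail}) holds for $\mu$-almost every $x$ and all $\kappa>2r/(2r+1)$.
\end{prop}

Finally, small ball probabilities may rank two designs in the opposite order to our criterion.

\begin{ex} \label{ex3} {\bf(Large small ball probabilities)}
Let $e_{l,k}$, $l\geq1$, $k\leq2^{l^2}$, be orthonormal, and put $X_1=\sum_l2^{-l}V_l$, where the $V_l$ are independent and uniformly distributed on $\{\pm e_{l,k}\}_k$. For almost every $x$ we have $P[\|X_1-x\|\leq h]\geq\exp(-C\log^3(1/h))$ for small $h$. This is far larger than for Brownian motion. However, for $w\equiv1$ the $e_{l,k}$ are the principal components, and for $l\geq2$ the position of $e_{l,k}$ among them exceeds $2^{(l-1)^2}$. Hence $r(x)=0$ almost everywhere, and polynomial rates are not attainable.
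\end{ex}

\section{Proofs} \label{Proofs}

\begin{proof}[Proof of Lemma \ref{L:stable}]
Let $T$ be a positive semi-definite compact operator whose range lies in the closed linear hull of an orthonormal system $\{e_j\}_j$. Jensen's inequality gives
\begin{equation} \label{eq:Peierls} \tr T^\theta \, \leq \, \sum_j\langle e_j,Te_j\rangle^\theta\,. \end{equation}

(a) By (\ref{eq:Peierls}) and H\"older's inequality,
$$ \tr\Gamma_A^\theta \, \leq \, \Big(\sum_jj^{2r}\langle\varphi_j,\Gamma_A\varphi_j\rangle\Big)^\theta\Big(\sum_jj^{-2r\theta/(1-\theta)}\Big)^{1-\theta} \, < \, \infty\,. $$

(b) Put $A_0:=A$ and, recursively,
$$ Q_k(y):=\sup_{t>0}\,\langle y,(\Gamma_{A_k}+t)^{\theta-1}y\rangle\,, \qquad A_{k+1}:=\{y\in A_k : Q_k(y)\leq c\}\,. $$
Let $\gamma_j$ be the positive eigenvalues of $\Gamma_{A_k}$, with eigenvectors $e_j$. Almost every $y\in A_k$ lies in the closed linear hull of the $e_j$, and then $Q_k(y)=\sum_j\gamma_j^{\theta-1}\langle y,e_j\rangle^2$. By (\ref{eq:Peierls}) and the concavity of $t\mapsto t^\theta$,
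\begin{align*}
\tr\Gamma_{A_{k+1}}^\theta & \, \leq \, \sum_j\Big(\gamma_j-\int_{A_k\setminus A_{k+1}}\langle y,e_j\rangle^2d\mu(y)\Big)^\theta \\ & \, \leq \, \tr\Gamma_{A_k}^\theta-\theta\int_{A_k\setminus A_{k+1}}Q_k\,d\mu \, \leq \, \tr\Gamma_{A_k}^\theta-\theta c\,\mu(A_k\setminus A_{k+1})\,.
\end{align*}
Summation over $k$ shows that $A':=\bigcap_kA_k$ has the stated measure. Since $\Gamma_{A_k}\to\Gamma_{A'}$ in norm, the inequality $\langle y,(\Gamma_{A_k}+t)^{\theta-1}y\rangle\leq c$ passes to the limit for each $y\in A'$ and $t>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:cover}]
By Lemma \ref{L:stable}, the sites in question are covered, up to a null set, by countably many Borel sets $A$ of the following kind. For some $r>0$ and $c\geq1$, each $y\in A$ lies in the closed linear hull of $\varphi$ and satisfies
\begin{equation} \label{eq:A}
\sum_jj^{2r}\langle y,\varphi_j\rangle^2\leq c\,, \qquad \sup_{t>0}\,\langle y,(\Gamma_A+t)^{\theta_0-1}y\rangle\leq c\,.
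\end{equation}
Fix such a set and put $I:=\{j\leq m: X_j\in A\}$.

We use the following Bernstein inequality (\cite{T15}, Theorem 7.7.1). Let $Z_j$ be independent centered symmetric matrices with $Z_j\preceq a\,\Id$ and $\sum_jEZ_j^2\preceq V$. Then, for $t\geq\|V\|^{1/2}+a/3$,
$$ P\Big[\lambda_{\max}\Big(\sum_jZ_j\Big)> t\Big] \, \leq \, 4\,\frac{\tr V}{\|V\|}\,\exp\Big(-\frac{t^2/2}{\|V\|+at/3}\Big)\,. $$
The bound does not involve the dimension, so it extends to operators on $H$ by passing to finite-dimensional compressions. Let $W_j:=w_j\otimes w_j$ with $w_j:=1_A(X_j)(\Gamma_A+\nu)^{-1/2}X_j$. Then $\|w_j\|^2\leq c/\nu$ and $EW_1\preceq\Id$. We take $Z_j:=(EW_1-W_j)/m$, $a=1/m$, $t=1/2$ and $V:=c(m\nu)^{-1}(EW_1+e\otimes e)$ with any unit vector $e$. Since $\|V\|\leq2c/(\log m)^2$ and $\tr V/\|V\|\leq1+c/\nu$, the resulting probabilities are summable in $m$. So almost surely, for all large $m$,
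$$ \hat\Gamma_I+\nu \, \succeq \, (\Gamma_A+\nu)/2\,. $$
Operator monotonicity and (\ref{eq:A}) then give $\|y\|_{I,\theta_0}^2\leq2c\leq L$ for all $y\in A$. Moreover $\theta_0\in\Theta$ for large $m$. Hence $I$ is $\theta_0$-stable, so that $I\subseteq I_{\theta_0}$, and
\begin{equation} \label{eq:diam} \|y-y'\|_{I_{\theta_0},\theta_0}^2 \, \leq \, 4L \qquad\mbox{for all } y,y'\in A\,. \end{equation}

Truncating the expansion in (\ref{eq:A}) after $\cO(L^{1/r})$ terms, we can split $A$ into at most $\exp\{\cO(L^{1+1/r})\}$ Borel cells of diameter at most $\delta$. A cell of measure $p$ contains none of $X_1,\ldots,X_M$ with probability $(1-p)^M$, and $p(1-p)^M\leq1/M$. Thus
$$ \int_AP\big[\mbox{no $i\leq M$ has $X_i\in A$ and $\|x-X_i\|\leq\delta$}\big]\,d\mu(x) \, \leq \, \exp\{\cO(L^{1+1/r})\}/M\,. $$
The right side is summable as $m$ runs through the powers of two. By the Borel--Cantelli lemma, for almost every $x\in A$ such an index $i$ almost surely exists for all large $m$. Then $x\in\cN_{\theta_0,i}$ by (\ref{eq:diam}).
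\end{proof}

\begin{proof}[Proof of Lemma \ref{L:ridge}]
Write $\cN:=\cN_{\theta,i}$. Add an independent copy $X_0$ of the covariate, and let all indices run through $\{0,m+1,\ldots,2m\}$. Let $\mathbf{C}$ be the Gram matrix of the vectors $1_\cN(X_j)\,(\xi_\bk(u(X_j)))_\bk$, put $\mathbf{R}:=(\Id+\mathbf{C})^{-1}$, and let $\mathbf{g}$ have the entries $1_\cN(X_j)g(X_j)$. Let $\mathbf{y}$ have the entries $1_\cN(X_j)Y_j$ for $j\neq0$, and $\mathbf{y}_0:=\mathbf{g}_0$. Block inversion shows that
$$ 1_\cN(X_0)\big(g(X_0)-\hat g_{\theta,i}(X_0)\big) \, = \, (\mathbf{R}\mathbf{y})_0/\mathbf{R}_{00}\,, \qquad 1/\mathbf{R}_{00}\leq1+\mathbf{C}_{00}\leq7/3\,, $$
where we have used (\ref{eq:DA}). Given all covariates, the second moment of $(\mathbf{R}\mathbf{y})_0$ is at most
$$ (\mathbf{R}\mathbf{g})_0^2+\sigma^2\sum_{j\neq0}\mathbf{R}_{0j}^2 \, \leq \, (\mathbf{R}\mathbf{g})_0^2+\sigma^2\big((\Id-\mathbf{R})^2\big)_{00}\,. $$
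The $m+1$ covariates are exchangeable and $0\preceq\mathbf{R}\preceq\Id$. So the risk in the lemma is at most
$$ \frac6{m+1}\,E\big(\mathbf{g}^\dagger\mathbf{R}\,\mathbf{g}+\sigma^2\tr(\Id-\mathbf{R}) \mid X_1,\ldots,X_m\big)\,. $$
The quantity $\mathbf{g}^\dagger\mathbf{R}\,\mathbf{g}$ is the minimal value of the ridge criterion for the data $\mathbf{g}$. Inserting $\alpha$ bounds it by $(m+1)\Delta_1+|\alpha|^2$. Moreover $\mathbf{C}$ is the sum of two positive semi-definite matrices, one of rank at most $\#\cK$ and one of trace at most $(m+1)\Delta_2$. Its eigenvalues $c_1\geq c_2\geq\cdots$ therefore satisfy
$$ \tr(\Id-\mathbf{R}) \, = \, \sum_l\frac{c_l}{1+c_l} \, \leq \, \#\cK+\sum_{l>\#\cK}c_l \, \leq \, \#\cK+(m+1)\Delta_2\,, $$
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:approx}]
Let $\{e_l\}_l$ be an orthonormal basis of eigenvectors of $\hat\Gamma_{I_\theta}$, with eigenvalues $\hat\lambda_l\geq0$. Put $\tau_l:=\hat\lambda_l+\nu$ and
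$$ a_l^2:=2+\frac{\tau_l^{\theta-1}}{4L^3}\,, \qquad R^2:=\frac{(2\nu)^{\theta_0-1}}{4L^3}\,, \qquad \cK:=\Big\{\bk \, : \, a^\bk:=\prod_la_l^{k_l}\leq R\Big\}\,. $$
Then $R^{-2}=m^{\theta_0-1+o(1)}$. We take $m$ so large that $2\nu\leq1$, $R\geq1$ and $\delta\leq1/(6b)$. Let $D$ be the bounded operator with $De_l=a_le_l$. For $u=u(y)$ with $y\in\cN_{\theta,i}$ we have $\|u\|^2\leq1/4$ and $\|u\|_{I_\theta,\theta}^2\leq L^3$, so that $\|Du\|^2\leq3/4$. By (\ref{eq:DA}),
$$ \sum_{\bk\notin\cK}\xi_\bk(u)^2 \, \leq \, R^{-2}\sum_\bk\xi_\bk(Du)^2 \, \leq \, 4R^{-2} \, =: \, \Delta_2\,. $$

\emph{The size of $\cK$.} If $\hat\lambda_l\leq\nu$, then $a_l>R$. So the multi-indices in $\cK$ are supported on $\mathcal{J}:=\{l:\hat\lambda_l>\nu\}$. The stability of $I_\theta$ yields
$$ \sum_{l\in\mathcal{J}}\tau_l^\theta \, \leq \, 2\sum_l\hat\lambda_l\tau_l^{\theta-1} \, = \, \frac2m\sum_{j\in I_\theta}\|X_j\|_{I_\theta,\theta}^2 \, \leq \, 2L\,. $$
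Let $p:=2\theta_0/(1-\theta_0)$. As $(1-\theta)p/2\geq\theta$, we have
$$ a_l^{-p} \, \leq \, (4L^3)^{p/2}\min\big\{1,\tau_l^{(1-\theta)p/2}\big\} \, \leq \, (4L^3)^{p/2}\,\tau_l^\theta\,. $$
Also $a_l^{-p}\leq2^{-p/2}$ and $R^p\leq m^{\theta_0}$. Therefore
$$ \#\cK \, \leq \, R^p\prod_{l\in\mathcal{J}}(1-a_l^{-p})^{-1} \, \leq \, m^{\theta_0}\exp\Big\{\frac{2L\,(4L^3)^{p/2}}{1-2^{-p/2}}\Big\} \, = \, m^{\theta_0+o(1)}\,. $$

\emph{The coefficients.} By (\ref{eq:analytic}), $g(y)=\sum_kP_k(u)$ with $P_k(u):=(2\delta)^kg^{(k)}(X_i;u,\ldots,u)/k!$. Extend $P_k$ to the complexification of $H$. Splitting each argument into its real and imaginary part gives
\begin{equation} \label{eq:Pk} |P_k(z)| \, \leq \, b\,(2\sqrt2\,\delta b)^k \, \leq \, b\,2^{-k} \qquad\mbox{for } \|z\|\leq1\,. \end{equation}
Let $\beta_\bk$ be the coefficient of $\xi_\bk$ in $P_k$, where $k=|\bk|$. Clearly $|\beta_0|\leq b$. For $k\geq1$, Cauchy's estimate on the torus $|\langle z,e_l\rangle|^2=k_l/k$ gives
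$$ \beta_\bk^2\binom{k}{\bk} \, \leq \, b^2\,4^{-k}\,\frac{k^k}{\prod_lk_l^{k_l}} \, \leq \, b^2\,4^{-k}e^k\binom{k}{\bk}\,, $$
so that $|\beta_\bk|\leq b$. We choose $\alpha_\bk:=\big(1-(a^\bk/R)^2\big)\beta_\bk$ for $\bk\in\cK$. Then $|\alpha|^2\leq b^2\,\#\cK$.

\emph{The approximation error.} Let $\zeta$ be a standard Cauchy variable. For $t>0$ we have $E\,t^{1+\mathrm{i}\zeta}=t\,e^{-|\log t|}=\min\{t^2,1\}$. With $t=a^\bk/R$ this yields
$$ \sum_kP_k(u)-\sum_{\bk\in\cK}\alpha_\bk\xi_\bk(u) \, = \, \sum_kE\,R^{-1-\mathrm{i}\zeta}P_k\big(D^{1+\mathrm{i}\zeta}u\big)\,. $$
Indeed, in each degree the identity holds for finitely supported $u$ by comparison of coefficients, and then for all $u$ by continuity. Since $\|D^{1+\mathrm{i}\zeta}u\|=\|Du\|\leq1$, the right side has modulus at most $2b/R$ by (\ref{eq:Pk}). So we can take $\Delta_1=4b^2R^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:1}]
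It suffices to fix an integer $b$, a dyadic rational $\theta_0\in(0,1)$ and a rational $\kappa<1-\theta_0$, and to prove the rate $n^{-\kappa}$ for almost every $x\in\cA_b$ with $\theta_0>1/(2r_\varphi(x)+1)$. Define
$$ Z_m(x) \, := \, \sum_{\theta\in\Theta,\,\theta\leq\theta_0}\ \sum_{i\leq M}1_{\cA_{2b}}(X_i)\,1_{\cN_{\theta,i}}(x)\,|\hat g_{\theta,i}(x)-g(x)|^2\,. $$
The sum has at most $2^LM=m^{o(1)}$ terms. So (\ref{eq:local}), applied with $2b$, gives $E\int Z_m\,d\mu\leq m^{\theta_0-1+o(1)}$. Summing over the powers of two, we find that $\sum_mm^\kappa Z_m(x)<\infty$ almost surely for almost every $x$.

By Lemma \ref{L:cover}, for almost every site under consideration the pair $(\theta,i)$ in (\ref{eq:hatg}) almost surely exists and has $\theta\leq\theta_0$ for all large $n$. Once $\delta\leq1/(2b)$, the relations $x\in\cA_b$ and $\|x-X_i\|\leq\delta$ imply $X_i\in\cA_{2b}$. Hence eventually $|\hat g_n(x)-g(x)|^2\leq Z_m(x)=\cO(m^{-\kappa})$, and $m>n/4$.
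\end{proof}

\begin{proof}[Proof of Lemma \ref{L:PCA}]
The hypothesis is inherited by subsets of $A$, so we may assume that $w\geq c>0$ on $A$. Then $\Gamma+ct\succeq c(\Gamma_A+t)$ for $t>0$, and operator monotonicity gives
$$ \int_A\langle x,(\Gamma+ct)^{\theta-1}x\rangle\,d\mu(x) \, \leq \, c^{\theta-1}\tr\big(\Gamma_A(\Gamma_A+t)^{\theta-1}\big) \, \leq \, c^{\theta-1}\tr\Gamma_A^\theta\,. $$
Let $t\downarrow0$. Then almost every $x\in A$ lies in the closed linear hull of the principal components $\varphi_j$ and satisfies $\sum_j\lambda_j^{\theta-1}\langle x,\varphi_j\rangle^2<\infty$. The claim follows from $\lambda_j\leq(\tr\Gamma)/j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:key}]
Let $\rho_j:=E\,U^{\otimes j}(U^{\otimes j})^\dagger$. This is a positive semi-definite matrix of size $d^j$ and trace one. Put $S_j:=-\tr(\rho_j\log\rho_j)$, so that $S_0=0$, and let $K:=q(q+1)$. Note that $2K-1\leq3q^2$.

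\medskip\noindent
\emph{Case 1: $S_K>(q+1)\log d$.} Put $N:=d^q$ and let $t$ be the sum of all eigenvalues of $\rho_K$ except the $N$ largest. Grouping the eigenvalues accordingly gives $S_K\leq\log2+\log N+tK\log d$. Hence $t\geq1/(2K)$ for $d\geq4$.

Let $G_0(y):=\langle\eta,y^{\otimes K}\rangle$. The projection $\Pi$ in (\ref{eq:v}) has rank at most $N$, so that
$$ E\,v_{G_0}(U;z_1,\ldots,z_N) \, = \, \tr\big((\Id-\Pi)\rho_K\big) \, \geq \, 1/(2K)\,. $$
The unit sphere has a $1/(2K)$-net with at most $(1+4K)^d$ points. The norm of a $K$-linear form is at most twice its maximal modulus over $K$-tuples from this net. The maximal inequality for normal variables thus gives
\begin{equation} \label{eq:tensor}
E\sup_{|y_1|=\cdots=|y_K|=1}|\langle\eta,y_1\otimes\cdots\otimes y_K\rangle| \, \leq \, C_K\sqrt d\,.
\end{equation}
Symmetrization does not increase the norm of a form, so $E\|G_0\|_*\leq K!\,C_K\sqrt d$. For $G:=G_0/(K!\,C_K\sqrt d)$ we get $E\,v_G\geq c_q/d=c_qN^{-1/q}$ with some $c_q>0$. This exceeds $N^{-3/q}$ for large $d$.

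\medskip\noindent
\emph{Case 2: $S_K\leq(q+1)\log d$.} Then there is an index $j\in\{0,\ldots,K-1\}$ with
\begin{equation} \label{eq:increment} S_{j+1}-S_j \, \leq \, (\log d)/q\,. \end{equation}
Negative powers and logarithms of matrices are taken on their ranges. For $a=1,\ldots,d$ define
$$ C_a:=E\big(U_a\,U^{\otimes j}(U^{\otimes(j+1)})^\dagger\big)\,, \qquad B_a:=\rho_j^{-1/2}C_a\,\rho_{j+1}^{-1/2}\,, \qquad F_a(y):=\big\langle y^{\otimes j},B_a\,y^{\otimes(j+1)}\big\rangle\,, $$
and put $G_0:=\sum_a\eta_aF_a$. This Gaussian polynomial is homogeneous of degree $2j+1$.

We first bound its norm. For each $l$, the map $V_l:v\mapsto\langle\rho_l^{-1/2}v,U^{\otimes l}\rangle$ is a contraction into the space of square integrable functions of $U$. We have $B_a=V_j^*M_aV_{j+1}$, where $M_a$ denotes multiplication by $U_a$. As $\sum_aM_a^2=\Id$, it follows that
$$ \sum_aB_aB_a^\dagger\preceq\Id \qquad\mbox{and}\qquad \sum_aB_a^\dagger B_a\preceq\Id\,. $$
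For $d_1\times d_2$-matrices with these two properties one has $E\|\sum_a\eta_aB_a\|\leq\{2\log(d_1+d_2)\}^{1/2}$ (\cite{T15}, Theorem 4.1.1). Since $\|G_0\|_*\leq(2j+1)!\,\|\sum_a\eta_aB_a\|$, we obtain
\begin{equation} \label{eq:G0} E\|G_0\|_* \, \leq \, C_q'\sqrt{\log d} \end{equation}
with a constant $C_q'$ that depends only on $q$.

Next we show that $F(U)$ is correlated with $U$. With the $a$th unit vector $\mathbf{e}_a$ we have $C_a=(\mathbf{e}_a^\dagger\otimes\Id)\rho_{j+1}$, and therefore
$$ E\langle U,F(U)\rangle \, = \, \sum_a\tr(C_a^\dagger B_a) \, = \, \tr\big(\rho_{j+1}^{3/2}\,(\Id\otimes\rho_j^{-1/2})\big)\,. $$
Let $(s_k,f_k)$ and $(t_l,h_l)$ be the positive eigenvalues and orthonormal eigenvectors of $\rho_{j+1}$ and of $\Id\otimes\rho_j$, respectively. The range of the first matrix lies in the range of the second, because $U^{\otimes j}$ almost surely lies in the range of $\rho_j$. So the numbers $\pi_{k,l}:=s_k\langle f_k,h_l\rangle^2$ form a probability distribution (this device is used in \cite{NS09}). We have $\sum_{k,l}\pi_{k,l}\log s_k=-S_{j+1}$ and, since $|U|=1$,
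$$ \sum_{k,l}\pi_{k,l}\log t_l \, = \, \tr\big(\rho_{j+1}(\Id\otimes\log\rho_j)\big) \, = \, -S_j\,. $$
Jensen's inequality and (\ref{eq:increment}) give
$$ E\langle U,F(U)\rangle \, = \, \sum_{k,l}\pi_{k,l}\,(s_k/t_l)^{1/2} \, \geq \, \exp\{(S_j-S_{j+1})/2\} \, \geq \, d^{-1/(2q)}\,. $$

Now put $N:=\lceil\sqrt d\,\rceil$ and let $\Pi$ be the projection in (\ref{eq:v}). We have $|F(U)|^2\leq\sum_a|B_aU^{\otimes(j+1)}|^2\leq1$ and $E|\Pi U|^2\leq2N/d$. By the Cauchy--Schwarz inequality,
\begin{align*} \big\{E\,v_{G_0}(U;z_1,\ldots,z_N)\big\}^{1/2} & \, \geq \, E\langle U,F(U)\rangle-E\langle\Pi U,F(U)\rangle \\ & \, \geq \, d^{-1/(2q)}-(2N/d)^{1/2} \, \geq \, d^{-1/(2q)}/2 \end{align*}
for large $d$, as $q\geq3$. Dividing $G_0$ by the right side of (\ref{eq:G0}) yields a polynomial $G$ with $E\|G\|_*\leq1$ and $E\,v_G\geq c_qN^{-2/q}/\log N$ for some $c_q>0$. This exceeds $N^{-3/q}$ for large $d$.
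\end{proof}

\begin{proof}[Proof of Lemma \ref{L:hard}]
Let $\gamma_1\geq\gamma_2\geq\cdots$ be the eigenvalues of $\Gamma_B$, with eigenvectors $e_a$, and put $\epsilon:=1/(7q^3)$. We claim that $\gamma_d\geq d^{-1-\epsilon}$ for infinitely many $d$. Otherwise $\tr\Gamma_B^\theta<\infty$ for all $\theta>1/(1+\epsilon)$. Lemma \ref{L:PCA} would then give $r(x)\geq\epsilon/(2+2\epsilon)\geq1/(15q^3)$ almost everywhere on $B$, which is a contradiction.

Take such a $d$, as large as we wish, and define the contraction
$$ T:H\to\mathbb{R}^d\,, \qquad Tx:=\big((\gamma_d/\gamma_a)^{1/2}\langle x,e_a\rangle\big)_{a\leq d}\,. $$
Then $\int_BTx\,(Tx)^\dagger d\mu(x)=\gamma_d\,\Id$. Put $t:=d\gamma_d\geq d^{-\epsilon}$ and $B_0:=\{x\in B:|Tx|^2\geq t/2\}$. Since $\int_B|Tx|^2d\mu(x)=t$, we have $c:=\int_{B_0}|Tx|^2d\mu(x)\geq t/2$. Draw $X'$ from the $\mu$-density $1_{B_0}(x)|Tx|^2/c$ and put $U:=TX'/|TX'|$. Then
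$$ E\,UU^\dagger \, \preceq \, (\gamma_d/c)\,\Id \, \preceq \, (2/d)\,\Id\,. $$
Let $N$, $G$ and $k$ be given by Lemma \ref{L:key}. We have $\|G\circ T\|_*\leq\|G\|_*$ and, by homogeneity,
$$ \int_Bv_{G\circ T}(x;z_1,\ldots,z_N)\,d\mu(x) \, \geq \, c\,E\big(|TX'|^{2k-2}\,v_G(U;Tz_1,\ldots,Tz_N)\big) \, \geq \, (t/2)^kN^{-3/q}\,. $$
As $d\leq N^2$ and $k\leq3q^2$, we get $(t/2)^k\geq2^{-3q^2}N^{-6/(7q)}$. This exceeds $N^{-1/q}$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:2}]
For $q\geq3$ put $H_q:=\{x:r(x)<1/(15q^3)\}$.

\medskip\noindent
\emph{Step 1.} Let $s\in(0,1)$. Call a Borel set $B'$ \emph{$(q,s)$-hard} if $\mu(B')>0$ and there are an integer $n\geq1/s$ and a Gaussian polynomial $G'$ such that
\begin{equation} \label{eq:hard}
E\|G'\|_*\leq s\,\mu(B') \quad\mbox{and}\quad \inf_{x\in B'}P\big[v_{G'}(x;X_1,\ldots,X_n)\geq s^{-2}n^{-25/q}\big]\geq1-s\,.
\end{equation}
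We show that every Borel set $B\subseteq H_q$ of positive measure contains a $(q,s)$-hard set.

We may assume that $B$ is bounded. Take $N$ and $G$ from Lemma \ref{L:hard} and write $\beta:=N^{-4/q}$. As $G(x)$ is centered normal with $E|G(x)|\leq e^{\|x\|}$, all conditional variances of $G(x)$, $x\in B$, are bounded by a constant $C$ that depends only on $B$. Put
$$ B' \, := \, \{x\in B \, : \, E\,v_G(x;X_1,\ldots,X_N)\geq\beta/2\}\,. $$
Then $\beta\leq\beta/2+C\mu(B')$, so that $\mu(B')\geq\beta/(2C)$.

Let $n:=\lfloor\sqrt N\rfloor$, $x\in B'$ and $p(x):=P[v_G(x;X_1,\ldots,X_n)\geq\beta/4]$. The sample $X_1,\ldots,X_N$ contains $n$ disjoint groups of size $n$, and $v_G$ decreases when points are added. Therefore $\beta/2\leq\beta/4+Cp(x)^n$, that is, $p(x)\geq\{\beta/(4C)\}^{1/n}$. This is at least $1-s$ for large $N$.

Finally put $G':=s\,\mu(B')\,G$. On the event defining $p(x)$,
$$ v_{G'}(x;X_1,\ldots,X_n) \, \geq \, \frac{s^2\beta^3}{16C^2} \, \geq \, \frac{s^2}{16C^2}\,(n+1)^{-24/q}\,. $$
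So (\ref{eq:hard}) holds if $N$ is large enough.

\medskip\noindent
\emph{Step 2.} For $q\geq3$ and $l\geq1$ put $s_{q,l}:=2^{-q-l}$ and choose a maximal family $\{B_{q,l,i}\}_i$ of disjoint $(q,s_{q,l})$-hard subsets of $H_q$. The family is countable, and by Step 1 it covers $H_q$ up to a null set. Let $n_{q,l,i}$ and $G_{q,l,i}$ be as in (\ref{eq:hard}). We take the polynomials independent of each other and of all $(X_j,\varepsilon_j)$. Then
$$ \sum_{q,l,i}E\|G_{q,l,i}\|_* \, \leq \, \sum_{q,l}s_{q,l} \, = \, 1/4\,. $$
Thus $G:=\sum_{q,l,i}G_{q,l,i}$ converges almost surely in $\|\cdot\|_*$, and $P[G\in\cG]\geq3/4$. We use $G$ as the regression function.

\medskip\noindent
\emph{Step 3.} Let $x\in B_{q,l,i}$ and $n=n_{q,l,i}$. Condition on all $(X_j,\varepsilon_j)$, on all summands of $G$ except $G_{q,l,i}$, and on the values of $G_{q,l,i}$ at $X_1,\ldots,X_n$. Then $\tilde g_n(x)$ is fixed, while $G(x)$ is normal with variance $v_{G_{q,l,i}}(x;X_1,\ldots,X_n)$. A normal variable with standard deviation at least $t/s$ falls into a given interval of length $2t$ with probability at most $s$. By (\ref{eq:hard}),
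$$ P\big[\,|\tilde g_n(x)-G(x)|^2\leq n^{-25/q}\big] \, \leq \, 2s_{q,l}\,. $$
For almost every $x\in H_q$ we have thus found sample sizes $n_l=n_l(q,x)\geq2^l$, measurable in $x$, such that
$$ E\sum_lP\big[\,|\tilde g_{n_l}(x)-G(x)|^2\leq n_l^{-25/q} \,\big|\, G\big] \, < \, \infty\,. $$
By Fubini's theorem, almost every realization $g$ of $G$ makes this series converge for all $q$ and almost every $x\in H_q$. We choose such a realization in $\cG$. It satisfies (\ref{eq:fail}) for almost every $x\in H_q$ and all $\kappa\geq25/q$.

If $65\,r(x)^{1/3}<\kappa\leq1$, put $q:=\lceil25/\kappa\rceil\leq26/\kappa$. Since $65^3>15\cdot26^3$, we have $x\in H_q$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:1}]
For integers $k,l\geq1$ put $d:=2^l$ and $n:=\lceil d^{k(2r+1)}\rceil$. Let $x^{(a)}\in\mathbb{R}^d$ collect the scores $\langle x,\varphi_j\rangle$ with $ad<j\leq(a+1)d$, and let $F(x):=x^{(1)}\otimes\cdots\otimes x^{(k)}$. Take independent Gaussian polynomials $G_{k,l}:=c_kd^{-1}\langle\eta,F(\cdot)\rangle$. By (\ref{eq:tensor}) we can choose $c_k>0$ such that $E\|G_{k,l}\|_*\leq2^{-k-3}d^{-1/2}$. Then $G:=\sum_{k,l}G_{k,l}$ lies in $\cG$ with probability at least $1/2$.

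Fix $k$. By the independence of the scores, $E\,F(X_1)F(X_1)^\dagger\preceq Cd^{-k(2r+1)}\Id$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost every $x$ satisfies $|F(x)|^2\geq c\,d^{-2rk}$ for all large $l$. Here $c,C>0$ do not depend on $l$.

For such $x$ and $l$ put $e:=F(x)/|F(x)|$. Condition on the data, on the other summands of $G$ and on the component of $\eta$ orthogonal to $e$. Then $\langle\eta,e\rangle$ is normal with variance $1/(1+V)$, where
$$ V:=\sigma^{-2}c_k^2d^{-2}\sum_{j=1}^n\langle e,F(X_j)\rangle^2\,, \qquad EV=\cO(d^{-2})\,. $$
On the event $\{V\leq1\}$, the conditional variance of $G(x)$ is at least $c\,c_k^2\,d^{-2rk-2}/2$. Hence
$$ P\big[\,|\tilde g_n(x)-G(x)|^2\leq d^{-2rk-3}\big] \, = \, \cO(d^{-1/2})\,, $$
which is summable in $l$. As in Step 3 of the previous proof, some realization $g\in\cG$ of $G$ satisfies (\ref{eq:fail}) for almost every $x$, all $k$ and all $\kappa\geq(2rk+3)/\{k(2r+1)\}$. It remains to let $k\to\infty$.
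\end{proof}

\begin{thebibliography}{99}

\bibitem{AMP25} Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

\bibitem{AHRS26} Alberti, G.S., Holzleitner, M., Rosasco, L. and Santacesaria, M. (2026). Kernel-based learning of analytic operators and parametric PDEs. arXiv:2611.09612.

\bibitem{AGK00} Antos, A., Gy\"orfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. {\it J. Statist. Plann. Inference} {\bf 83}, 91--100.

\bibitem{A98} Arveson, W. (1998). Subalgebras of $C^*$-algebras III: Multivariable operator theory. {\it Acta Math.} {\bf 181}, 159--228.

\bibitem{B72} Berezin, F.A. (1972). Covariant and contravariant symbols of operators. {\it Math. USSR Izv.} {\bf 6}, 1117--1151.

\bibitem{CD16} Cohen, A. and DeVore, R. (2016). Kolmogorov widths under holomorphic mappings. {\it IMA J. Numer. Anal.} {\bf 36}, 1--12.

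\bibitem{DM21} Delaigle, A. and Meister, A. (2021). Nonparametric density estimation for intentionally corrupted functional data. {\it Statist. Sinica} {\bf 31}, 1915--1934.

\bibitem{DV04} Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. {\it J. Comput. System Sci.} {\bf 68}, 335--373.

\bibitem{FV06} Ferraty, F. and Vieu, P. (2006). {\it Nonparametric Functional Data Analysis}. Springer, New York.

\bibitem{FW02} Forster, J. and Warmuth, M.K. (2002). Relative expected instantaneous loss bounds. {\it J. Comput. System Sci.} {\bf 64}, 76--102.

\bibitem{HH07} Hall, P. and Horowitz, J.L. (2007). Methodology and convergence rates for functional linear regression. {\it Ann. Statist.} {\bf 35}, 70--91.

\bibitem{HWZ26} Hoang, L.D., Wang, S. and Zech, J. (2026). Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.

\bibitem{JKMP25} Jirak, M., Kneip, A., Meister, A. and Pahl, M. (2025). Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819.

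\bibitem{LZ26} Li, Y. and Zhang, G. (2026). Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.

\bibitem{M12} Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. {\it Electron. J. Stat.} {\bf 6}, 1745--1778.

\bibitem{M16} Meister, A. (2016). Optimal classification and nonparametric regression for functional data. {\it Bernoulli} {\bf 22}, 1729--1744.

\bibitem{NS09} Nussbaum, M. and Szko{\l}a, A. (2009). The Chernoff lower bound for symmetric quantum hypothesis testing. {\it Ann. Statist.} {\bf 37}, 1040--1057.

\bibitem{RT12} Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. {\it Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms}, 373--387.

\bibitem{RWZ24} Reinhardt, N., Wang, S. and Zech, J. (2024). Statistical learning theory for neural operators. arXiv:2412.17582.

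\bibitem{T15} Tropp, J.A. (2015). An introduction to matrix concentration inequalities. {\it Found. Trends Mach. Learn.} {\bf 8}, 1--230.

\bibitem{Z03} Zhang, T. (2003). Leave-one-out bounds for kernel methods. {\it Neural Comput.} {\bf 15}, 1397--1437.

\end{thebibliography}

\end{document}
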